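# Transfer Learning Meets Common Eigenfunctions: The Value of Source Curves under Arbitrary Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In functional linear regression, source samples whose slopes are unrelated to the target slope may still carry information about a shared eigenbasis. We determine what this information is worth. For Gaussian covariates with common unknown eigenfunctions and population-specific eigenvalues, we give an explicit formula for the minimax risk of slope estimation. It is sharp up to constants for all sample sizes and every coefficient envelope in the unit ball. It needs no eigengap, decay rate or common ordering of the eigenvalues. The formula shows that transfer can improve the rate polynomially under arbitrary posterior drift. It also shows that covariate shift can help. When eigenvalues decay regularly like $k^{-\alpha}$ with $1<\alpha<2$, about $n^{2/\alpha}$ unshifted curves are necessary to match an oracle who knows the eigenfunctions, whereas $n$ slightly shifted curves suffice. An adaptive estimator attains the formula up to the additive cost of coefficient selection in a known basis.

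## 1 Introduction

Functional linear regression is usually carried out in the eigenbasis of the covariance operator. In the classical theory (Cai and Hall 2006; Hall and Horowitz 2007), the eigenvalues are well separated and the slope coefficients decay quickly. Estimating the basis then has no effect on the rate of convergence.

Transfer learning uses related samples to improve estimation in a target model. Its theory for regression generally assumes that the source and target slopes are close (Li, Cai, and Li 2022; Lin and Reimherr 2024; Yang and Zhou 2026). Hu and Lin (2024) use a second channel. They assume that all populations share their eigenfunctions, though not necessarily their eigenvalues, and they estimate the basis from the sources. They prove that a suitably tuned estimator retains the target-only rate however different the slopes are. In their experiments it beats the target-only estimator even at very large contrasts. This raises a question that their bounds leave open: how much can a shared eigenbasis transfer?

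In this paper, we answer the question up to constants. With a known basis, the minimax risk over $|b_k|\le\theta_k$ is of order $\sum_k\min(\theta_k^2,v_k)$, where $v_k$ is the noise level of the $k$th coefficient (compare Donoho, Liu, and MacGibbon 1990). We show that with a learned basis the same expression holds after $\theta^2$ is blurred by an explicit stochastic matrix. The sources enter only through this matrix.

The blurring is governed by the *joint* spectrum of the populations. Two eigenfunctions are confused only if their eigenvalues are close in every population, so heterogeneous sources can be much more valuable than identical ones. That heterogeneity aids identification is familiar from common principal components (Flury 1986) and source separation (Pham and Cardoso 2001). We quantify its effect on an infinite-dimensional inverse problem, including regimes where individual eigenfunctions cannot be estimated.

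The closest earlier results concern one covariance operator. Silin and Fan (2022) bound the prediction error of thresholding in the empirical eigenbasis. Reiss and Wahl (2020) and Wahl (2021) give upper and lower bounds for principal subspaces, and Yan and Yao (2026) study eigenfunctions of growing order. For several matrices, He and Kressner (2022) analyze joint diagonalization under deterministic perturbations. To our knowledge, no earlier work determines the minimax risk considered here.

There are two main difficulties.

First, the sample covariances do not commute, pooling them discards the joint spectrum, and their eigenvalue biases can far exceed the spacings. We combine them in a Clifford spectral localizer (Loring 2015), with matrix weights that cancel the biases. We analyze it by a resolvent martingale in the spirit of Cheng and Montanari (2024) and Cheng (2026). Tracking inertia along the martingale gives an eigenvalue count resembling the exact separation of Bai and Silverstein (1999). This count is what avoids logarithmic losses.

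Second, the lower bound must rotate many coefficients at once. We adapt the equivariant Cramér–Rao method of Wahl (2021), replacing his doubly substochastic matrices by flows from signal to noise.

Our contributions are as follows.

- We determine the minimax risk under arbitrary posterior drift, and also when one source has a controlled contrast.
- We characterize when the sources are as good as knowing the eigenfunctions, and prove a polynomial advantage of shifted over unshifted covariates.
- We give an adaptive estimator that uses neither the eigenvalues nor the coefficient envelope.

**Notations.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $\|\cdot\|_1$ for the trace norm. The orthogonal projection onto $V$ is $P_V$, and $e_k$ is the $k$th unit sequence. The number of negative eigenvalues of a symmetric matrix $M$ is $\nu(M)$. Constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, may change between lines. They depend only on $L$ and $c_0$ below and, in examples, on the fixed parameters of the example.

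## 2 Methodology under Arbitrary Posterior Drift

### 2.1 Models

Let $\mathbb H=L^2[0,1]$. Population $0$ is the target, and populations $1,\dots,L$ are sources. We observe independent pairs satisfying

$$Y_i^{(l)}=\langle X_i^{(l)},w^{(l)}\rangle+\epsilon_i^{(l)},\qquad i=1,\dots,n_l,\quad l=0,\dots,L.$$

Write $b=w^{(0)}$, $n=n_0\ge3$ and $N=\sum_{l=0}^Ln_l$. The source slopes are unrestricted. The covariance operators are

$$K_l=\sum_k\lambda_k^{(l)}\langle\phi_k,\cdot\rangle\phi_k,$$

where $(\phi_k)$ is an unknown orthonormal basis. Put $b_k=\langle b,\phi_k\rangle$, $\lambda_k=\lambda_k^{(0)}$ and $v_k=1/(n\lambda_k)$.

### 2.2 Information about the Eigenfunctions

The Fisher information in the curves for a rotation in the plane of $\phi_j$ and $\phi_k$ is

$$D_{jk}=\sum_{l=0}^Ln_l\frac{(\lambda_j^{(l)}-\lambda_k^{(l)})^2}{\lambda_j^{(l)}\lambda_k^{(l)}},$$

as in Flury (1986). Define

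$$\kappa_k(s)=\sum_j\frac1{D_{jk}+s}.$$

Since $\sum_j\lambda_j<\infty$, this function is finite for $s>0$ and decreases continuously from $\infty$ to $0$. Let $\gamma_k$ solve $\kappa_k(\gamma_k)=1$. For a nonnegative sequence $\theta$, set

$$\bar\theta_j^2=\sum_k\frac{\theta_k^2}{D_{jk}+\gamma_k},\qquad \mathcal R(\theta)=\sum_j\min(\bar\theta_j^2,v_j).\tag{1}$$

Thus $\bar\theta$ spreads the energy of $\theta$ over eigenfunctions that are hard to tell apart, and $\|\bar\theta\|=\|\theta\|$. The known-basis benchmark is $\mathcal R_0(\theta)=\sum_k\min(\theta_k^2,v_k)$.

### 2.3 Transfer through Joint Spectral Windows

Let $m=2^{L+1}$. Fix real symmetric $m\times m$ matrices $\Gamma_0,\dots,\Gamma_{L+1}$ that anticommute and square to the identity. With the real Pauli matrices $\sigma_x,\sigma_z$, one choice is $\Gamma_l=\sigma_z^{\otimes l}\otimes\sigma_x\otimes I_2^{\otimes(L-l)}$ for $l\le L$ and $\Gamma_{L+1}=\sigma_z^{\otimes(L+1)}$. The identity $(\sum_lx_l\Gamma_l)^2=\|x\|^2I$ lets a single operator measure distance in the joint spectrum.

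Let $\hat K_l=n_l^{-1}\sum_i\langle X_i^{(l)},\cdot\rangle X_i^{(l)}$. Let $\Omega$ consist of all $\omega=(\eta,H_0,\dots,H_L)$, where $\eta\in\{1,\dots,N\}$ and each $H_l$ is an invertible symmetric $m\times m$ matrix with entries in $N^{-2}\mathbb Z\cap[-N,N]$. Then $N^3\le|\Omega|\le N^C$. On $\mathbb H\otimes\mathbb R^m$, define

$$\hat M_\omega=\sum_{l:\,n_l\ge4\eta^2}\left(n_l\hat K_l\otimes H_l^{-1}-\sqrt{n_l}\,I\otimes\Gamma_l\right)+\eta\,I\otimes\Gamma_{L+1}.\tag{2}$$

Let $E_\omega$ be its spectral subspace for $(-4\eta,4\eta)$. The *window* $V_\omega\subset\mathbb H$ is the span of the $m$ coordinate functions of the elements of $E_\omega$. If $\dim E_\omega=\infty$, set $V_\omega=\{0\}$ instead.

Next, split the target-only estimator into bands. For $a=0,\dots,\lceil\log_2n\rceil+2$, let $\Pi_a$ be the spectral projection of $\hat K_0$ for $(2^{-a},2^{1-a}]$. Put

$$\tilde b_a=\hat K_0^{-1}\Pi_a\,\frac1n\sum_iY_i^{(0)}X_i^{(0)},\qquad\sigma_a^2=\frac{2^a}n.$$

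Given all the curves, $\tilde b_a-\Pi_ab$ is centered Gaussian with covariance at most $\sigma_a^2I$. For $\mathcal S\subset\Omega$, let $W_a(\mathcal S)=\Pi_a\sum_{\omega\in\mathcal S}V_\omega$.

> **Algorithm 1: Transfer through joint windows.**
>
> **Input:** Target data, source curves, and sets $\mathcal S_a\subset\Omega$.
>
> **Step 1:** Compute the windows and the spaces $W_a=W_a(\mathcal S_a)$.
>
> **Step 2:** Compute the estimates $\tilde b_a$.
>
> **Output:** $\hat b=\sum_aP_{W_a}\tilde b_a$.

## 3 Theoretical Properties

Assumption 1 specifies the distributions. Assumption 2 fixes the scale and makes corresponding eigenvalues comparable. It allows ties and different orderings.

**Assumption 1.** The curves $X_i^{(l)}$ are centered Gaussian with covariance $K_l$. The errors are standard normal and independent of the curves.

**Assumption 2.** For all $l,l',k$, we have $\operatorname{tr}K_l\le1$ and $0<\lambda_k^{(l)}\le c_0\lambda_k^{(l')}$.

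The main tool says that a window recovers a ball in the joint spectrum, even when there is no gap at its boundary.

**Proposition 1.** *Under Assumptions 1–2, there are constants $c_1,C_1$ with the following property. Let $0<s\le c_1N\lambda_k$ and $\mathcal N=\{j:D_{jk}\le C_1s\}$. There is $\omega\in\Omega$, depending only on $k,s$, the eigenvalues and the sample sizes, such that*

$$\mathbb E\operatorname{dist}^2(\phi_i,V)\le C\kappa_k(s)\qquad\text{whenever }D_{ik}\le s.$$

*Here $V=V_\omega$ if $\dim V_\omega\le m^2|\mathcal N|$, and $V=\{0\}$ otherwise.*

Fix the eigenvalues, and let

$$\mathcal M(\theta)=\inf_{\hat b}\sup\mathbb E\|\hat b-b\|^2.$$

The supremum is over all orthonormal bases, all target slopes with $|b_k|\le\theta_k$, and all source slopes. The infimum is over all estimators based on the full data.

**Theorem 1.** *Under Assumptions 1–2, for every nonnegative $\theta$ with $\|\theta\|\le1$,*

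$$\tfrac1{23}\mathcal R(\theta)\le\mathcal M(\theta)\le C\,\mathcal R(\theta).$$

*Algorithm 1 attains the upper bound for suitable sets $\mathcal S_a$.*

To see what the sources contribute, define the price of not knowing the eigenfunctions as

$$\mathcal P=\sup_{0<\|\theta\|\le1}\frac{\mathcal M(\theta)}{\mathcal R_0(\theta)}.$$

We compare two designs satisfying Assumptions 1–2, with $\alpha>1$.

- **(A)** Every population has $\lambda_k^{(l)}\le c_2k^{-\alpha}$ and $\lambda_k^{(l)}-\lambda_{k+1}^{(l)}\ge c_2^{-1}k^{-\alpha-1}$. This is the eigenvalue condition of Hu and Lin (2024). It allows identical covariances, as well as $L=0$.
- **(B)** There is one source, with $n_1=n$. The eigenvalues are $\lambda_k=c_2k^{-\alpha}$ and $\lambda_k^{(1)}=\lambda_k\exp(-k^{-\varrho}\{k\sqrt2\})$, where $\{\cdot\}$ is the fractional part and $0\le\varrho<\alpha-1$.

**Corollary 1.** *Under Assumptions 1–2,*

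$$\mathcal P\asymp1+\sup_k\min\Big\{n\lambda_k,\ \sum_j\frac1{1+v_kD_{jk}}\Big\}.$$

*In design (A), $\mathcal P\asymp1+(n^2/N^\alpha)^{1/(\alpha+2)}$. In design (B), $\mathcal P\asymp1$.*

Design (A) has a transition at $\alpha=2$, the exponent of Brownian motion. For $\alpha\ge2$, the target curves already suffice. For $\alpha<2$, the target-only price is $n^{(2-\alpha)/(2+\alpha)}$, and it becomes bounded exactly when $N\gtrsim n^{2/\alpha}$.

In design (B), a total of $2n$ curves removes the price, even though $\lambda_k^{(1)}/\lambda_k\to1$ when $\varrho>0$. The gain comes from the difference between the two spectra. Our lower bound for (A) uses only a common ordering and eigenvalues of order $k^{-\alpha}$, so it also applies if both samples have the source covariance of (B).

The formula also covers informative source responses. Let $\mathcal R^{(1)}$ denote (1) with $v_j$ replaced by $1/(n_1\lambda_j^{(1)})$.

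**Corollary 2.** *Suppose Assumptions 1–2 hold, $n_1\ge n$, and $\|\theta\|,\|\theta'\|\le1$. Over all bases and all slopes with $|w_k^{(1)}|\le\theta_k'$ and $|b_k-w_k^{(1)}|\le\theta_k$, the minimax risk is of order $\mathcal R^{(1)}(\theta')+\mathcal R(\theta)$.*

## 4 Adaptive Estimation

The sets in Theorem 1 depend on $\theta$ and the eigenvalues. We remove this dependence by penalized model selection (Birgé and Massart 2001). Define

$$\operatorname{pen}_a(\mathcal S)=\sigma_a^2\{8\dim W_a(\mathcal S)+24|\mathcal S|\log|\Omega|\}.$$

> **Algorithm 2: Adaptive transfer.**
>
> **Input:** Target data and source curves.
>
> **Step 1:** For each $a$, minimize $\operatorname{dist}^2(\tilde b_a,W_a(\mathcal S))+\operatorname{pen}_a(\mathcal S)$ over $\mathcal S\subset\Omega$.
>
> **Step 2:** Run Algorithm 1 with the minimizers.
>
> **Output:** The projection $\hat b_{\rm ad}$ of the result onto the unit ball.

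**Theorem 2.** *Under Assumptions 1–2, for every $\|b\|\le1$ and arbitrary source slopes,*

$$\mathbb E\|\hat b_{\rm ad}-b\|^2\le C\Big\{\mathcal R\big((|b_k|)_k\big)+\sum_k\min(b_k^2,v_k\log N)+N^{-2}\Big\}.$$

No logarithm multiplies the cost of learning the basis. When $N$ is polynomial in $n$, the second term is the usual cost of thresholding in a known basis (Donoho and Johnstone 1994). This gives exact rates over sparse classes.

**Corollary 3.** *Let $0<\beta<\alpha/2$ and $\log N\lesssim\log n$. In design (A), the minimax risk over all bases, all source slopes and $\sum_kk^\beta|b_k|\le1$ is of order*

$$\Big(\frac{\log n}n\Big)^{\frac{2\beta}{\alpha+2\beta}}+(nN)^{-\frac{2\beta}{\alpha+2\beta+2}}.$$

*In design (B), it is of the order of the first term alone. Algorithm 2 attains both rates.*

When $\alpha+2\beta<2$, sources with arbitrary slopes can therefore improve on every target-only estimator by a power of $n$.

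**Remark 1.** These gains concern slopes with a few large coefficients of high order. In design (A) with $\theta_k\asymp k^{-\beta}$ and $\beta>1/2$, inequality (S.10) below gives $\mathcal R(\theta)\lesssim\mathcal R_0(\theta)$. On that class, which includes the one studied by Hu and Lin (2024), unrestricted sources can improve only constants.

## 5 Conclusion

Formula (1) gives the value of a shared eigenbasis for slope estimation, and shows that this value depends on the joint spectrum of the populations. Our results assume fully observed Gaussian curves. The upper-bound constants grow rapidly with $L$, and Algorithm 2 is an exhaustive search. The optimal dependence on $L$ and an efficient algorithm remain open.

---

# Supplementary Material

## Preliminaries on Proofs

Let $\psi(x)=4\sinh^2(x/2)$, so that $D_{jk}=\sum_ln_l\psi(\log\lambda_j^{(l)}-\log\lambda_k^{(l)})$. We have $\psi(x)\ge x^2$. For bounded $y$ and all $x$, we also have $\psi(y)\le Cy^2$ and $\psi(x+y)\le C\{\psi(x)+\psi(y)\}$, the latter by the addition formula.

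Put $z_k=(\sqrt{n_l}\log\lambda_k^{(l)})_{l=0}^L\in\mathbb R^{L+1}$. Then $\|z_j-z_k\|^2\le D_{jk}$. If $\|z_i-z_k\|\le\sqrt n$, Assumption 2 gives

$$e^{-1}\le v_i/v_k\le e,\qquad D_{ik}\le C_*\|z_i-z_k\|^2,\qquad D_{ji}\le C_*(D_{jk}+D_{ik})\ \text{ for all }j.\tag{S.1}$$

With $\kappa_k(0)=\infty$, the definitions give

$$\kappa_k(s)\ge\frac1s,\qquad\sum_j\frac1{D_{jk}+\max(s,\gamma_k)}=\min\{1,\kappa_k(s)\}.\tag{S.2}$$

## Proof of Theorem 1

Use the sets of Lemma S.1 with $\ell=0$. They do not depend on the errors, so the risk of Algorithm 1 given the curves is at most $\operatorname{dist}^2(b,W)+\sum_a\sigma_a^2\dim W_a$. This proves the upper bound. The lower bound is Lemma S.2. ∎

**Lemma S.1.** *Let $\|\theta\|\le1$ and $\ell\ge0$. There are sets $\mathcal S_a$, determined by the curves, the eigenvalues, $\theta$ and $\ell$, such that $W_a=W_a(\mathcal S_a)$ and $W=\bigoplus_aW_a$ satisfy*

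$$\mathbb E\Big[\operatorname{dist}^2(b,W)+\sum_a\sigma_a^2(\dim W_a+\ell|\mathcal S_a|)\Big]\le C\Big\{\mathcal R(\theta)+\sum_k\min(\theta_k^2,\ell v_k)\Big\}$$

*whenever $|b_k|\le\theta_k$ for all $k$.*

*Proof.* **Step 1: Radii.** Let $\mathcal T=\{j:\bar\theta_j^2\ge v_j\}$. On this set $\lambda_j\ge1/n$, so it is finite, and $\sum_{j\in\mathcal T}v_j\le\mathcal R(\theta)$. Put $h_j=v_j^{-1/2}\mathbf 1\{j\in\mathcal T\}$ and

$$r_k=\min_j\{\|z_k-z_j\|+h_j\}.$$

Then $|r_j-r_k|\le\|z_j-z_k\|$ and $r_k\le h_k\le\sqrt n$. We claim that

$$\sum_k\theta_k^2\min\{1,\kappa_k(r_k^2)\}\le C\mathcal R(\theta).\tag{S.3}$$

By (S.2), the left side is $\sum_j\Phi_j$, where

$$\Phi_j=\sum_k\frac{\theta_k^2}{D_{jk}+\max(r_k^2,\gamma_k)}\le\bar\theta_j^2.$$

Let $j'$ attain the minimum defining $r_j$. Since $r_j^2\le2(D_{jk}+r_k^2)$, (S.1) gives $D_{j'k}+h_{j'}^2\le C(D_{jk}+r_k^2)$. Therefore

$$\Phi_j\le C\sum_k\frac{\theta_k^2}{D_{j'k}+\gamma_k+h_{j'}^2}\le Cv_{j'}\le Cv_j.$$

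The middle inequality uses $\bar\theta_{j'}^2<v_{j'}$ if $j'\notin\mathcal T$, and $\|\theta\|\le1$ otherwise. This proves (S.3).

**Step 2: A Whitney covering.** Let $\mathcal K=\{k:r_k>0,\ \theta_k^2>\ell v_k\}\subset\mathcal T$. For a small constant $\varepsilon\le1/3$, choose a maximal set $\mathcal C\subset\mathcal K$ such that the balls with centers $z_k$ and radii $\varepsilon r_k$, $k\in\mathcal C$, are disjoint.

Each $i\in\mathcal K$ has a center $k=k(i)\in\mathcal C$ with $\|z_i-z_k\|\le\varepsilon(r_i+r_k)$. Hence $r_i\le2r_k$, and (S.1) gives

$$D_{ik}\le s_k:=9C_*\varepsilon^2r_k^2,\qquad\kappa_k(s_k)\le C\kappa_i(r_i^2).\tag{S.4}$$

Fix $\varepsilon$ so small that $s_k\le c_1N\lambda_k$ and $C_1s_k\le r_k^2/4$. This is possible because $r_k^2\le n\lambda_k$. Apply Proposition 1 at $(k,s_k)$ to obtain $\omega_k$, $V_k$ and $\mathcal N_k$.

If $j\in\mathcal N_k$, then $\|z_j-z_k\|\le r_k/2$. Thus $r_k/2\le r_j\le3r_k/2$, $j\in\mathcal T$ and $v_j\asymp v_k$. Comparing volumes of the disjoint balls shows that each $j$ lies in at most $C$ of the sets $\mathcal N_k$. Consequently,

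$$\sum_{k\in\mathcal C}v_k\dim V_k\le C\sum_{j\in\mathcal T}v_j\le C\mathcal R(\theta).\tag{S.5}$$

**Step 3: Approximation.** For $i\in\mathcal K$, let $Q_i$ be the sum of those $\Pi_a$ whose intervals meet $[\lambda_i/2,3\lambda_i/2]$. These intervals cover it, so

$$\mathbb E\|(I-Q_i)\phi_i\|^2\le\frac4{\lambda_i^2}\mathbb E\|(\hat K_0-K_0)\phi_i\|^2=\frac{4(\operatorname{tr}K_0+\lambda_i)}{n\lambda_i}\le8v_i.$$

Set $T_i=Q_iP_{V_{k(i)}}$ for $i\in\mathcal K$, and $T_i=0$ otherwise. For $i\in\mathcal K$, we have $v_i\le r_i^{-2}\le\kappa_i(r_i^2)$. Proposition 1 and (S.4) therefore give

$$\mathbb E\|(I-T_i)\phi_i\|^2\le C\min\{1,\kappa_i(r_i^2)\}.$$

Reflecting every curve by $\phi_i\mapsto-\phi_i$ preserves their joint law and conjugates each $T_j$ by that reflection. Hence $\mathbb E\langle(I-T_i)\phi_i,(I-T_j)\phi_j\rangle=0$ for $i\ne j$. For $b^\circ=\sum_ib_iT_i\phi_i$, (S.3) now yields

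$$\mathbb E\|b-b^\circ\|^2\le C\mathcal R(\theta)+\sum_k\min(\theta_k^2,\ell v_k).$$

Put $\omega_k$ in $\mathcal S_a$ if $V_k\ne\{0\}$ and band $a$ occurs in some $Q_i$ with $k(i)=k$. Then $b^\circ\in W$. Each center is used in at most $C$ bands, and there $\sigma_a^2\le Cv_k$. The dimension terms are thus bounded by (S.5). The cardinality terms are bounded using $\ell v_k<\theta_k^2$ on $\mathcal C$. ∎

**Lemma S.2.** *We have $\mathcal R(\theta)\le23\mathcal M(\theta)$.*

*Proof.* Set the source slopes to zero. By projecting onto a ball, we may restrict attention to bounded estimators. For $\theta\ne0$, define

$$f_{kj}=\frac{\theta_k^2}{D_{jk}+\gamma_k}\min(1,v_j/\bar\theta_j^2).$$

These numbers sum to $\mathcal R(\theta)$ and satisfy

$$\sum_jf_{kj}\le\theta_k^2,\qquad\sum_kf_{kj}\le v_j,\qquad f_{kj}D_{jk}\le\theta_k^2.\tag{S.6}$$

**Diagonal terms.** Fix the basis. Give the $b_k$ independent priors with densities $\theta_k^{-1}\cos^2(\pi x/(2\theta_k))$ on $[-\theta_k,\theta_k]$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of each coordinate below by the reciprocal of data information plus prior information. Here that is $(v_k^{-1}+\pi^2\theta_k^{-2})^{-1}$. Thus $\sum_kf_{kk}\le\mathcal R_0(\theta)\le11\mathcal M(\theta)$.

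**Off-diagonal terms.** Fix $d$. Averaging over random partitions gives disjoint $S,S'\subset\{1,\dots,d\}$ such that the sums $F_j=\sum_{k\in S}f_{kj}$ satisfy

$$\sum_{j\in S'}F_j\ge\frac14\sum_{j,k\le d,\ j\ne k}f_{kj}.$$

Discard $k\in S$ with $\theta_k=0$ and $j\in S'$ with $F_j=0$. Let $\vartheta=\theta\mathbf 1_S\in\mathbb R^d$. Define a matrix $t$, with rows $t_j$, by $t_{jk}=f_{kj}/(\theta_k\sqrt{F_j})$ on $S'\times S$ and zero elsewhere. By (S.6) and Cauchy–Schwarz,

$$\langle t_j,\vartheta\rangle=\sqrt{F_j},\qquad\sum_kt_{jk}^2D_{jk}\le1,\qquad\|tx\|^2\le\sum_{k\in S}\sum_jf_{kj}\frac{x_k^2}{\theta_k^2}\le\|x\|^2.$$

Rotate the first $d$ elements of a fixed basis by a Haar orthogonal matrix $U$, and let $b=U\vartheta$. Project an estimator onto these coordinates, and write $y=U^{\mathsf T}\hat b$ and $\mu=\mathbb Ey$. Expectations here include $U$.

For $j\in S'$, put $A=e_jt_j^{\mathsf T}-t_je_j^{\mathsf T}$. Since $A\vartheta=\sqrt{F_j}e_j$, the score $\dot\ell_j$ of the path $Ue^{\varepsilon A}$ at $\varepsilon=0$ satisfies

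$$\mathbb E\dot\ell_j^2=\sum_kt_{jk}^2D_{jk}+F_j/v_j\le2.$$

Haar invariance gives $\int\mathbb E_{Ue^{\varepsilon A}}[U^{\mathsf T}\hat b]\,dU=e^{\varepsilon A}\mu$. Differentiating the $j$th coordinate at zero yields $\mathbb E[y_j\dot\ell_j]=\langle t_j,\mu\rangle$. Hence $\mathbb Ey_j^2\ge\langle t_j,\mu\rangle^2/2$. Since $\|t\vartheta\|\le\|\mu-\vartheta\|+\|t\mu\|$ holds with $\mu-\vartheta$ restricted to $S$,

$$\mathbb E\|y-\vartheta\|^2\ge\|\mu\mathbf 1_S-\vartheta\|^2+\tfrac12\|t\mu\|^2\ge\tfrac13\|t\vartheta\|^2=\tfrac13\sum_{j\in S'}F_j.$$

Letting $d\to\infty$ gives $\sum_{j\ne k}f_{kj}\le12\mathcal M(\theta)$. ∎

## Proof of Proposition 1

Write $\kappa=\kappa_k(s)$. We may assume that $\kappa$ is below a small constant, since otherwise the claim is trivial. Then $s\ge1$ and $N\ge1/c_1$. We take $c_1$ sufficiently small throughout.

**Step 1: The population operator.** Let $\eta=\lceil c_0^2\sqrt{2s}\rceil$ and $\mathcal L=\{l:n_l\ge4\eta^2\}$. Populations outside $\mathcal L$ contain at most $Cs\le N/2$ curves. Put

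$$u_j=\lambda_j/\lambda_k,\qquad d_j^2=\sum_{l\in\mathcal L}n_l\big(\lambda_j^{(l)}/\lambda_k^{(l)}-1\big)^2.$$

Call $j$ *near* if $(2c_0^2)^{-1}\le u_j\le2c_0^2$, and *far* otherwise. Each ratio $\lambda_j^{(l)}/\lambda_k^{(l)}$ is within a factor $c_0^2$ of $u_j$. It follows that:

- near indices satisfy $d_j^2\le2c_0^4D_{jk}$ and $D_{jk}+s\le C(d_j^2+\eta^2)$;
- far indices satisfy $d_j^2\ge cN(1+u_j)^2$ and $D_{jk}\ge N/2$.

Since $\sum_ju_j\le1/\lambda_k$ and $1/(N\lambda_k)\le1/s\le\kappa$, we obtain

$$\sum_j\frac{u_j(1+u_j)}{d_j^2+\eta^2}\le C\kappa+\frac C{N\lambda_k}\le C\kappa.\tag{S.7}$$

We apply Lemma S.3, stated in the last section. For a curve $X_t$ from population $l\in\mathcal L$, take $x_t=X_t/(\lambda_k^{(l)})^{1/2}$ and $B_t=\Gamma_l/\sqrt{n_l}$. Set

$$\Lambda=c_0^2K_0/\lambda_k,\qquad Z=\eta\Gamma_{L+1}-\sum_{l\in\mathcal L}\sqrt{n_l}\,\Gamma_l.$$

The operator $M_0$ is block diagonal, and its square on $\phi_j\otimes\mathbb R^m$ is $(d_j^2+\eta^2)I$. By (S.7), both $\|RG_0\|_F^2$ and $\|RG_0R\|_F^2$ are at most $C\kappa$.

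The matrix $H_l^*=\lambda_k^{(l)}\{B_t^{-1}-\tau_t(G_0)\}$ does not depend on the basis and has norm at most $\sqrt N+1$. Round its entries to the grid, and add one of $0,N^{-2}I,\dots,mN^{-2}I$ to make it invertible. The result $H_l$ satisfies

$$\|H_l-H_l^*\|\le2mN^{-2}\le\lambda_k^{(l)}/8,$$

because $\lambda_k^{(l)}\ge1/(c_0c_1N)$. Choose the unused $H_l$ arbitrarily. This defines $\omega$. With $A_t=H_l/\lambda_k^{(l)}$, the hypotheses of Lemma S.3 hold and $\hat M=\hat M_\omega$.

**Step 2: Approximation.** If $D_{ik}\le s$, then $i$ is near and $d_i\le\eta$. Take a unit eigenvector $y=\phi_i\otimes e$ of $G_0$. Its eigenvalue $\mu$ satisfies $|\mu|\ge1/(2\eta)$, and $\|RG_0y\|\le C|\mu|$.

On the event $\mathcal E$ of Lemma S.3, $\hat M^{-1}$ has norm at most $1/(4\eta)\le|\mu|/2$ on $E_\omega^\perp$. Therefore

$$\mathbb E\mathbf 1_{\mathcal E}\operatorname{dist}^2(y,E_\omega)\le4\mu^{-2}\,\mathbb E\mathbf 1_{\mathcal E}\|(\hat M^{-1}-G_0)y\|^2\le C\kappa.$$

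Also $\mathbb P(\mathcal E^c)\le C\kappa$. When $E_\omega$ is finite dimensional, $E_\omega\subset V_\omega\otimes\mathbb R^m$ and $\dim V_\omega\le m\dim E_\omega$. It remains to prove

$$\mathbb P(\dim E_\omega>m|\mathcal N|)\le C\kappa.\tag{S.8}$$

**Step 3: Counting eigenvalues.** Define $B_t^\pm=(B_t^{-1}\pm\eta I)^{-1}$ and $Z^\pm=Z\mp4\eta I$, and let $M_0^\pm$ be the corresponding population operators. Since $\sqrt{n_l}\ge2\eta$, each $B_t^\pm$ has the same inertia as $B_t$, and

$$\|B_t^\pm\|\le2/\sqrt{n_l}\le1,\qquad\|B_t^\pm-B_t\|\le2\eta/n_l.$$

Thus the $j$th block of $M_0^\pm-M_0$ has norm at most $C_2\eta(1+u_j)$ for a constant $C_2$. Let

$$\mathcal N'=\{j:d_j<2C_2\eta(1+u_j)\}.$$

For small $c_1$, all its elements are near. Hence $\mathcal N'\subset\mathcal N$ for a suitable $C_1$.

Fix a large $d$, and compress all operators and curves to the coordinates $\{1,\dots,d\}\setminus\mathcal N'$. Write $\tau_t'$ for the compressed maps. On this space, $M_0^\pm$ have the same inertia as $M_0$. Their inverses $G_0^\pm$ have blocks of norm at most $2(d_j^2+\eta^2)^{-1/2}$. The resolvent identity and (S.7) give

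$$\|\tau_t'(G_0^\pm)-\tau_t(G_0)\|\le C\eta\sum_j\frac{u_j(1+u_j)}{d_j^2+\eta^2}+C\sum_{j\in\mathcal N'\text{ or }j>d}\frac{u_j}{(d_j^2+\eta^2)^{1/2}}\le C\eta\kappa+o(1)$$

as $d\to\infty$. Take $A_t^\pm=(B_t^\pm)^{-1}-\tau_t'(G_0^\pm)$, perturbed arbitrarily slightly if needed for invertibility. For small $\kappa$ and large $d$, we have $\|A_t^\pm-A_t\mp\eta I\|<\eta$. Hence $A_t^-\preceq A_t\preceq A_t^+$.

For $|\zeta|\le4\eta$, the bordered matrices of Lemma S.3 therefore satisfy

$$\mathbb M(Z^+,A^+)\preceq\mathbb M(Z-\zeta I,A)\preceq\mathbb M(Z^-,A^-).$$

Apply that lemma to both outer matrices. With probability at least $1-C\kappa$, they are invertible and have the same number of negative eigenvalues. By monotonicity of eigenvalues, every matrix between them is then invertible. Taking a Schur complement, the compressed $\hat M$ has no eigenvalue in $[-4\eta,4\eta]$.

By interlacing, the compression $\hat M^{(d)}$ to all of the first $d$ coordinates has at most $m|\mathcal N'|$ eigenvalues in this interval. Now $\hat M^{(d)}\oplus(I\otimes Z)\to\hat M$ in norm, and $Z^2\succeq(N/2)I\succ16\eta^2I$. The dimension of the spectral subspace of an open interval is lower semicontinuous under norm convergence. Fatou's lemma gives (S.8). ∎

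## Proof of Theorem 2

Condition on the curves, and put $\xi_a=\tilde b_a-\Pi_ab$. We use $\mathbb P(\chi_d^2>2d+3x)\le e^{-x}$ (Laurent and Massart 2000) with $x=2|\mathcal S|\log|\Omega|$. Since $\sum_{\mathcal S\ne\emptyset}|\Omega|^{-2|\mathcal S|}\le2/|\Omega|$, the inequalities

$$4\|P_{W_a(\mathcal S)}\xi_a\|^2\le\operatorname{pen}_a(\mathcal S)$$

hold for all $a$ and $\mathcal S$, except with probability $CN^{-2}$.

Work on this event and fix $a$. Let $\mu=\Pi_ab$, let $\hat\mu$ be the fit with the selected set $\hat{\mathcal S}$, and let $\mu'=P_{W_a(\mathcal S)}\mu$ for any $\mathcal S$. Minimality gives

$$\|\hat\mu-\mu\|^2\le\|\mu'-\mu\|^2+2\langle\xi_a,\hat\mu-\mu'\rangle+\operatorname{pen}_a(\mathcal S)-\operatorname{pen}_a(\hat{\mathcal S}).$$

The cross term is at most $\operatorname{pen}_a(\mathcal S\cup\hat{\mathcal S})+\|\hat\mu-\mu'\|^2/4$. The penalty is subadditive, so

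$$\|\hat\mu-\mu\|^2\le3\|\mu'-\mu\|^2+4\operatorname{pen}_a(\mathcal S).$$

Sum over $a$, add the part of $b$ outside all bands, and use Lemma S.1 with $\theta_k=|b_k|$ and $\ell=\log N$. The final projection cannot increase the loss, and it bounds the loss by $4$ on the exceptional event. ∎

## Proofs of Corollaries 1–3

*Proof of Corollary 1.* We first show that, for $0<t\le1$ and $s=t^2/v_k$,

$$\mathcal R(te_k)\asymp t^2\min\{1,\kappa_k(s)\}.\tag{S.9}$$

Each term $t^2/\{D_{jk}+\max(s,\gamma_k)\}$ is at most $\bar\theta_j^2$. It is also at most $4v_j$: use $t^2/s=v_k$ if $\lambda_j\le2\lambda_k$, and $D_{jk}\ge n\lambda_j/4$ otherwise. Summing with (S.2) proves the lower bound.

For the upper bound, note that $\mathcal R(te_k)\le t^2$ and $\min(v_j,t^2/D_{jk})\le3t^2/(D_{jk}+s)$. The latter is clear if $D_{jk}\ge s/2$. Otherwise $D_{jk}<n/2$, so $v_j\le2v_k=2t^2/s$, and it holds again.

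Since $\mathcal R(\theta)\le\sum_k\mathcal R(\theta_ke_k)$, the supremum of $\mathcal R/\mathcal R_0$ can be taken over single coefficients. The ratio is of order $1$ for $s\le1$, and of order $\min\{s,s\kappa_k(s)\}$ for $1\le s\le n\lambda_k$. This expression increases with $s$, which proves the general formula.

**Design (A), upper bound.** The gaps give $D_{jk}\ge cN(j-k)^2/k^2$ for $j\le2k$, and $D_{jk}\ge cN(j/k)^\alpha$ for $j>2k$. Hence $\kappa_k(s)\le1/s+Ck/\sqrt{Ns}$ for $s\le N$, and

$$\mathcal R(te_k)\le C\min\big\{t^2,\ v_k+tk\sqrt{v_k/N}\big\}.\tag{S.10}$$

It follows that $\mathcal P\lesssim1+\sup_k\min\{nk^{-\alpha},k^{1-\alpha/2}\sqrt{n/N}\}$. This is bounded if $\alpha\ge2$. If $\alpha<2$, the two terms cross at $k^{\alpha+2}=nN$, which gives the stated bound.

**Design (A), lower bound.** Let $p$ be an integer in $[\sqrt N,N]$, and put $q=\lfloor p^2/N\rfloor$. The sum $\sum_l\log\lambda_k^{(l)}$ decreases by at most $C$ over $[p,2p]$. It therefore decreases by at most $Cq/p$ over some $[k,k+q]\subset[p,2p]$. By monotonicity, so does each summand. For $j$ in this interval, $D_{jk}\le CNq^2/p^2\le Cq$. Thus, for this $k$,

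$$\kappa_k(s)\gtrsim1\qquad\text{whenever }s\lesssim p^2/N.\tag{S.11}$$

If $N^\alpha\le n^2$, take $p=\lceil(nN)^{1/(\alpha+2)}\rceil$ and $s=n\lambda_k$ to obtain $\mathcal P\gtrsim np^{-\alpha}$. Otherwise the claimed order is $1$.

**Design (B).** The target sample alone gives $\sum_{j\notin[k/2,2k]}D_{jk}^{-1}\le Ck/n$. For $j\in[k/2,2k]$, put $\pi_j=(j/k,\ k^{-\varrho}\{j\sqrt2\})$. Since $|j^{-\varrho}-k^{-\varrho}|\le C|j-k|/k$,

$$D_{jk}\ge\|z_j-z_k\|^2\ge cn\|\pi_j-\pi_k\|^2.$$

For integers $h\ge1$, we have $\operatorname{dist}(h\sqrt2,\mathbb Z)\ge1/(4h)$. The points $\pi_j$ therefore have pairwise squared distances at least $k^{-1-\varrho}/2$. By planar packing, the $i$th nearest point to $\pi_k$ is at squared distance at least $cik^{-1-\varrho}$. Hence

$$\sum_{j\ne k}D_{jk}^{-1}\le Ck^{1+\varrho}\log(2k)/n\le Cv_k,$$

and $\mathcal P\asymp1$. ∎

*Proof of Corollary 2.* The assumptions are symmetric in the populations. Theorem 1 therefore gives $\hat w$ with $\mathbb E\|\hat w-w^{(1)}\|^2\le C\mathcal R^{(1)}(\theta')$. Take $W$ from Lemma S.1 for $\theta$ and $\ell=0$, and set

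$$\hat b=(I-P_W)\hat w+\sum_aP_{W_a}\tilde b_a.$$

The error is $(I-P_W)(\hat w-w^{(1)})-(I-P_W)(b-w^{(1)})$ plus projected noise. Lemma S.1, applied to $b-w^{(1)}$, proves the upper bound.

The submodel $w^{(1)}=0$ gives the lower bound $\mathcal R(\theta)/23$. In the submodel $w^{(1)}=b$, the proof of Lemma S.2 applies with $v_j^{-1}$ replaced by $n\lambda_j+n_1\lambda_j^{(1)}\le(1+c_0)n_1\lambda_j^{(1)}$. This gives the lower bound $c\mathcal R^{(1)}(\theta')$. ∎

*Proof of Corollary 3.* In design (A), put $x_k^2=v_k(\log N+k^2/N)$. By Theorem 2 and (S.10), the risk is at most $CN^{-2}$ plus

$$C\sum_k\min(b_k^2,|b_k|x_k)\le C\sup_k\min(k^{-2\beta},k^{-\beta}x_k).$$

Balancing the terms gives the stated rate. In design (B), Corollary 1 allows $x_k^2=v_k\log N$.

For the first lower bound, fix the basis and take $p\asymp(n/\log n)^{1/(\alpha+2\beta)}$. The slopes $c(2p)^{-\beta}\phi_k$, $p\le k\le2p$, have pairwise squared distances of order $p^{-2\beta}$. Their Kullback–Leibler divergences are at most $Cc^2\log n$. For small $c$, Fano's inequality gives risk of order at least $p^{-2\beta}$ in both designs.

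For the second, take $p=\lceil(nN)^{1/(\alpha+2\beta+2)}\rceil$. If $p<\sqrt N$, then $p^{\alpha+2\beta}>n$, and the first term already dominates. Otherwise take $k$ from (S.11) and $t=(2p)^{-\beta}$, so that $t^2/v_k\lesssim p^2/N$. Theorem 1 and (S.9) give $\mathcal M(te_k)\gtrsim p^{-2\beta}$, and these slopes belong to the class. ∎

## Auxiliary Lemma and Proof

Let $x_t$ be finitely many independent centered Gaussian vectors in a real separable Hilbert space. Suppose their covariances $S_t$ take at most $L+1$ values and satisfy $S_t\preceq\Lambda$, with $\Lambda$ of trace class.

Let $A_t,B_t,Z$ be symmetric $m\times m$ matrices, with $A_t$ and $B_t$ invertible. Suppose that $\varepsilon_t=\|B_t\|\le1$ and $\sum_t\varepsilon_t^2\le4(L+1)$. Define $J_te=x_t\otimes e$, $R=\Lambda^{1/2}\otimes I$, and $\tau_t(G)=\mathbb EJ_t^*GJ_t$ for fixed $G$. Put

$$M_0=\sum_tS_t\otimes B_t+I\otimes Z,\qquad\hat M=\sum_tJ_tA_t^{-1}J_t^*+I\otimes Z,$$

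$$\mathbb M(Z,A)=\begin{pmatrix}I\otimes Z&\mathbf J\\ \mathbf J^*&-\operatorname{diag}(A_t)\end{pmatrix},\qquad\mathbf J=(J_1,J_2,\dots).$$

**Lemma S.3.** *Suppose $M_0$ has a bounded inverse $G_0$, and $\|A_t-B_t^{-1}+\tau_t(G_0)\|\le1/8$ for all $t$. For each fixed $y$, there is an event $\mathcal E$ on which $\hat M$ is invertible, such that*

$$\mathbb P(\mathcal E^c)\le C\|RG_0R\|_F^2,\qquad\mathbb E\mathbf 1_{\mathcal E}\|(\hat M^{-1}-G_0)y\|^2\le C\|RG_0\|_F^2\|RG_0y\|^2.$$

*In finite dimensions, $\mathbb M(Z,A)$ is invertible on $\mathcal E$ and has $\nu(M_0)+\sum_t\nu(-B_t)$ negative eigenvalues.*

*Proof.* Let $P,Q$ range over $\{R,I,y\}$, viewing $y$ as an operator defined on $\mathbb R$. Write $|Q|=\|RG_0Q\|_F$ and $h=|R|$. We may assume $h\le1/16$, since otherwise $\mathcal E=\emptyset$ suffices.

For fixed bounded $G$ and $H$, the relation $S_t\preceq\Lambda$ and Gaussian moment formulas give

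$$\|\tau_t(G)\|\le\|RGR\|_1,\qquad\mathbb E\|J_t^*H\|_F^4\le3\|RH\|_F^4,\qquad\mathbb E\|J_t^*GJ_t-\tau_t(G)\|^2\le C\|RGR\|_F^2.\tag{S.12}$$

Call a self-adjoint $G$ *good* if $\|R(G-G_0)Q\|_F\le|Q|$ for all $Q$, and $\|\tau_t(G-G_0)\|\le1/16$ for all $t$. We pass from $M_0$ to $\hat M$ through

$$M_t=M_{t-1}-S_t\otimes B_t+J_tA_t^{-1}J_t^*.$$

Suppose $G=M_{t-1}^{-1}$ is good. Condition on the past and drop the subscript $t$.

**Removing the mean.** Write $S\otimes B=RTR$ with $\|T\|\le\varepsilon$. Since $\|TRGR\|\le2h\le1/2$, the operator $M'=M_{t-1}-S\otimes B$ has inverse

$$G'=G+GR(I-TRGR)^{-1}TRG.$$

Consequently,

$$\|P^*(G'-G)Q\|_1\le8\varepsilon|P||Q|,\qquad\|RG'Q\|_F\le3|Q|,\qquad\|\tau(G'-G_0)\|\le1/8.\tag{S.13}$$

**Adding the observation.** Write $A+J^*G'J=B^{-1}+\Delta$. The hypothesis and (S.13) give

$$\|\Delta\|\le\tfrac14+\|J^*G'J-\tau(G')\|.$$

By (S.12), $\mathbb E\|\Delta\|^2\le C$, and the event $\mathcal A_t=\{\|\Delta\|\le1/(2\varepsilon)\}$ fails with probability at most $C\varepsilon^2h^2$.

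Let $\Psi=(B^{-1}+\Delta)^{-1}$ on $\mathcal A_t$, and $\Psi=B$ otherwise. In both cases, $\|\Psi\|\le2\varepsilon$ and $\|\Psi-B\|\le2\varepsilon^2\|\Delta\|$. Define

$$\xi_t=G'-G-G'J\Psi J^*G'.$$

On $\mathcal A_t$, the Woodbury identity gives $M_t^{-1}=G+\xi_t$. Since $\mathbb EJBJ^*=S\otimes B$ and $G'-G=G'(S\otimes B)G$,

$$\mathbb E\xi_t=G'(S\otimes B)(G-G')-\mathbb E\,G'J(\Psi-B)J^*G'.$$

By (S.12), (S.13) and Hölder's inequality, conditionally on the past,

$$\|P^*(\mathbb E\xi_t)Q\|_1\le C\varepsilon_t^2|P||Q|,\qquad\mathbb E\|P^*\xi_tQ\|_1^2\le C\varepsilon_t^2|P|^2|Q|^2.\tag{S.14}$$

**Stopping.** Set $G_t=G_0+\sum_{i\le t}\xi_i$. Stop after the first step at which $\mathcal A_t$ fails or $G_t$ is not good, and set later increments to zero. Split the process into its predictable and martingale parts. Doob's $L^2$ inequality and (S.14) give

$$\mathbb E\max_t\|P^*(G_t-G_0)Q\|_F^2\le C|P|^2|Q|^2.\tag{S.15}$$

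For each of the at most $L+1$ maps $\tau$, the same argument and (S.12) give $\mathbb E\max_t\|\tau(G_t-G_0)\|^2\le Ch^4$.

By Markov's inequality, with $P=R$ in (S.15), goodness fails with probability at most $Ch^2$. The events $\mathcal A_t$ contribute at most $Ch^2\sum_t\varepsilon_t^2$. Let $\mathcal E$ be the event that no failure occurs. Taking $P=I$ and $Q=y$ in (S.15) proves the moment bound.

**Inertia.** Suppose the space is finite dimensional, and work on $\mathcal E$. The segments from $M_{t-1}$ to $M'$ and from $B^{-1}$ to $B^{-1}+\Delta$ consist of invertible matrices, so inertia is constant along them. Computing the inertia of

$$\begin{pmatrix}M'&J\\J^*&-A\end{pmatrix}$$

through its two Schur complements gives

$$\nu(M_t)+\nu(-A_t)=\nu(M_{t-1})+\nu(-B_t).$$

Summing over $t$ yields $\nu(\hat M)+\sum_t\nu(-A_t)=\nu(M_0)+\sum_t\nu(-B_t)$. Finally, $\hat M$ is the Schur complement of $-\operatorname{diag}(A_t)$ in $\mathbb M(Z,A)$. Hence $\mathbb M(Z,A)$ is invertible, and the left side equals $\nu(\mathbb M(Z,A))$. ∎
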